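\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Limit Law for the Local Minima\\ of Random ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the limit law of the number of local minima of a Gaussian ReLU network of any fixed depth on the sphere $\Sp^{d-1}$. If the hidden layers have comparable widths $n_1,\dots,n_L$, this number, divided by $(\sqrt{n_1}+\dots+\sqrt{n_L})^{d-1}$, converges in distribution to an explicit multiple of the local time at zero of the gradient of the limiting Gaussian field. The limit is almost surely positive and is not constant, so the number of minima does not concentrate. The convergence holds jointly with the functional central limit theorem and describes the locations and heights of the minima. We also show that the number of minima protected by a barrier of height $\delta$ is asymptotic to a constant times $\delta^{-(d-1)/3}$ times the same local time, at infinite width and at width of order $n$ whenever $n^{-3/2}\ll\delta\ll1$.

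\begin{itemize}
\item Keywords and Phrases: Neural Networks, Local Minima, Local Times, Functional Central Limit Theorems, Poisson Hyperplanes
\item AMS Classification: 60F17, 60G60, 60J55, 68T07
\end{itemize}
\end{abstract}

\section{Introduction and background}

The subject of this paper is the fully connected network with $L\ge1$ hidden layers and activation $\sigma(t)=\max(t,0)$. For $z\in\R^d$, $d\geq2$, it is defined by $\phi^0(z)=z$ and
\begin{equation*}
h^\ell_j(z)=W^\ell_j\phi^{\ell-1}(z),\qquad
\phi^\ell(z)=\sqrt{\tfrac{2}{n_\ell}}\,\big(\sigma(h^\ell_j(z))\big)_{j\le n_\ell},\qquad
F(z)=V\phi^L(z),
\end{equation*}
where $1\le\ell\le L$, and the rows $W^\ell_j$ and $V$ have independent standard Gaussian entries. We study $F$ on the unit sphere $\Sp=\Sp^{d-1}$. As the widths grow, $F$ converges in law to the centred Gaussian field $Z$ with covariance $\kappa_L(\langle x,x'\rangle)$, where $\kappa_L$ is the $L$-fold composition of
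\[
\kappa(u)=\tfrac1\pi\big(u(\pi-\arccos u)+\sqrt{1-u^2}\big).
\]

Gaussian limits of this kind go back to Neal \cite{Neal}; see \cite{Hanin} for deep networks. Rates of convergence in function spaces were obtained in \cite{Eldan,Klukowski,CMSV} for one hidden layer and in \cite{BGRS,FHMNP} for several. Cammarota, Marinucci, Salvi and Vigogna \cite{CMSV}, whose ReLU model is our case $L=1$ up to a factor $\sqrt2$, motivate such results geometrically. One would like to learn about the landscape of $F$ from that of $Z$, and the first quantity they name is the number of its minima.

For the ReLU this step cannot be made by a continuity argument. The gradient of $Z$ is only as regular as a Brownian motion, so $Z$ has no Hessian and the usual Kac--Rice formula for critical points does not apply. The simulations of Di Lillo \cite{DiLillo} indicate that their number diverges as the resolution increases. Moreover, as we shall see, most minima of $F$ are created by individual kinks, at a scale where $F$ is not approximately Gaussian.

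\subsection{Purpose and plan of the paper}

We prove that $Z$ nevertheless determines the number of minima of $F$ to leading order, through the local time of $\nabla Z$. The results are stated in Section~\ref{sec:main} and compared with earlier work in Section~\ref{sec:comparison}. Section~\ref{sec:proofs} contains the proofs, and the Appendix records the outside results that they use.

\paragraph{Notation.}
We put $m=d-1$. The numbers $d$, $L$ and $\bar\alpha\geq1$ are fixed, and the widths satisfy $n\le n_\ell\le\bar\alpha n$. Positive constants $c,C$ may depend on $d,L,\bar\alpha$ and on the orders of the moments involved. We write $dx$ for the surface measure on $\Sp$, which is \emph{not} normalized, $s_d$ for its total mass, $\nabla$ for the spherical gradient and $\theta$ for the geodesic distance between $x$ and $x'$. The $L^p(\Pp)$ norm is $\|\cdot\|_p$, and $\varphi_\eps$ is the density of $N(0,\eps I_m)$.

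\section{Main results}\label{sec:main}

The field $Z$ is almost surely $C^1$, and $\nabla Z(x)$ is a standard Gaussian vector of the tangent space. The \emph{local time of $\nabla Z$ at zero} is the random finite measure $\cL$ on $\Sp$ given by
\begin{equation}\label{eq:loctime}
\cL(g)=\lim_{\eps\to0}\int_\Sp g(x)\,\varphi_\eps(\nabla Z(x))\,dx\quad\text{in }L^2(\Pp),\qquad g\in C(\Sp).
\end{equation}
Its existence is checked in Section~\ref{sec:proof1}. Let $\mu_F$ be the counting measure of the strict local minima of $F$ on $\Sp$, and set
\[
\lambda_n=\frac{\sqrt{n_1}+\dots+\sqrt{n_L}}{\sqrt2\,\pi}.
\]

\begin{theorem}\label{thm:main}
For every $d\ge2$ and $L\ge1$, as $n\to\infty$,
\[
\big(F,\ \lambda_n^{-(d-1)}\mu_F\big)\longrightarrow(Z,\cL)\quad\text{in law},
\]
for the uniform topology on functions and the weak topology on measures. The first two moments of $\lambda_n^{-(d-1)}\mu_F(\Sp)$ converge to those of $\cL(\Sp)$.
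\end{theorem}

To conclude that $\lambda_n^{d-1}$ is the order of magnitude for almost all networks, we need to know that the limit does not vanish. Put
\[
R_1(\theta)=-\frac{d^2}{d\theta^2}\kappa_L(\cos\theta),\qquad R_2(\theta)=\kappa_L'(\cos\theta).
\]

\begin{theorem}\label{thm:positive}
Almost surely $\cL(\Sp)>0$, and $\cL$ is carried by the critical set of $Z$, which has Hausdorff dimension $(d-1)/2$. Moreover
\[
\E\cL(\Sp)=\frac{s_d}{(2\pi)^{m/2}},\qquad
\E\cL(\Sp)^2=\frac{s_ds_{d-1}}{(2\pi)^m}\int_0^\pi
\frac{(\sin\theta)^{d-2}\,d\theta}{\sqrt{(1-R_1^2)(1-R_2^2)^{d-2}}}.
\]
In particular, $\cL(\Sp)$ has positive variance.
\end{theorem}

\begin{example}[the two-dimensional sphere]
Let $d=3$ and let all widths equal $n$. The number of minima divided by $L^2n/\pi^2$ converges in law to $\cL(\Sp)/2$, a positive, nonconstant random variable with mean one.
\end{example}

\begin{corollary}\label{cor:coupling}
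(i) Let the networks and $Z$ be coupled in any way such that $F\to Z$ in probability in $L^2(\Sp)$. Then $\lambda_n^{-(d-1)}\mu_F(\Sp)\to\cL(\Sp)$ in $L^2(\Pp)$.

(ii) For bounded continuous $g:\R\to\R$, the ratio $\E\int g(F)\,d\mu_F\big/\E\mu_F(\Sp)$ converges to the integral of $g$ against $N(0,1)$.
\end{corollary}

By (i), any coupling that realizes a Wasserstein bound in $L^2(\Sp)$ also predicts the number of minima, although that metric gives no control on derivatives. By (ii), the minima have on average no preference for low values of $F$.

We next ask how deep the minima are. Let $f$ be continuous on a sphere or a closed ball. A \emph{$\delta$-well} of $f$ is a connected component $D$ of some set $\{f<t\}$ such that $\min_Df=t-\delta$. To get from the bottom of $D$ to a lower point, one must climb by at least $\delta$. Let $N_\delta(f)$ be the number of $\delta$-wells. In the language of persistent homology, it counts the bars of degree zero and length at least $\delta$.

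\begin{theorem}\label{thm:wells}
There is $c_d\in(0,\infty)$, depending only on $d$, such that
\[
\delta^{(d-1)/3}N_\delta(Z)\longrightarrow c_d\,L^{2(d-1)/3}\,\cL(\Sp)\quad\text{in }L^1(\Pp)\text{ as }\delta\to0.
\]
If $\delta\to0$ and $n^{3/2}\delta\to\infty$, then $\delta^{(d-1)/3}N_\delta(F)$ converges in law to the same limit, jointly with the convergence in Theorem~\ref{thm:main}, and the means converge.
\end{theorem}

Since $\cL(\Sp)>0$, the random factor cancels in the quotient of the two counts.

\begin{corollary}
If $\delta\to0$ and $n^{3/2}\delta\to\infty$, then
\[
\frac{N_\delta(F)}{\mu_F(\Sp)}=(c_d+o_{\Pp}(1))\left(\frac{L^2}{\lambda_n^3\,\delta}\right)^{(d-1)/3}.
\]
\end{corollary}

\subsection{Discussion}

The proof separates two scales. A window of size $1/n$ meets a bounded number of kinks, each of which changes the gradient by an amount of order $n^{-1/2}$. The window can therefore contain a minimum only if the gradient at its centre is of that order. How often this happens is a global matter, measured by $\cL$. What then happens inside the window is a local matter: the kinks of all layers merge into one marked Poisson process of hyperplanes, whose minima can be counted exactly. We show that this local picture is asymptotically unaffected by conditioning on the gradient, and that two-point correlations are uniformly integrable across all intermediate scales.

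Theorem~\ref{thm:positive} needs a different argument, because a second moment bound gives $\cL(\Sp)>0$ only with positive probability. We apply such a bound conditionally, at infinitely many scales around the global minimum of $Z$.

The results have some limitations. We obtain no rate of convergence, the dimension and depth are fixed, and there are no biases. As in \cite{CMSV,DiLillo}, the landscape is that of the network as a function of its input.

\section{A comparison with the existing literature}\label{sec:comparison}

The closest work is \cite{DiLillo}, which computes expected numbers of critical points at infinite width for activations whose limit field is $C^2$. The ReLU is excluded. For it, that paper conjectures infinitely many critical points and suggests studying their Hausdorff dimension. The same limit fields are studied in \cite{DMSV}, which proves $C^1$ regularity in the ReLU case and computes the mean volume of level sets. At finite width, \cite{HaninRolnick,OzkanHirsch} estimate the expected size of the set of kinks. We are not aware of an earlier limit law for the minima of a network, even with one hidden layer. Table~\ref{tab} summarizes the situation.

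\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
 & Width & Quantity & Type of result\\\hline
\cite{Eldan,Klukowski,CMSV,BGRS,FHMNP} & growing & distance from $F$ to $Z$ & rates\\\hline
\cite{DiLillo} & infinite & critical points, $C^2$ fields & mean\\\hline
\cite{HaninRolnick,OzkanHirsch} & growing & size of the kink set, ReLU & mean\\\hline
This paper & growing & local minima, ReLU & limit law\\
 & growing or infinite & $\delta$-wells, ReLU & limit law\\\hline
\end{tabular}
\caption{Results on random networks viewed as random fields.}\label{tab}
\end{table}

Several ideas are borrowed. The construction \eqref{eq:loctime} is the classical one for occupation densities \cite{GemanHorowitz}. In one variable, normalized numbers of level crossings of random walks and of smoothed Gaussian processes are known to converge to local times \cite{BorodinIbragimov,AzaisFlorens}, and the case $d=2$, $L=1$ of Theorem~\ref{thm:main} is a close relative of those results. Averaging counts over windows is the integral-geometric method of Nazarov and Sodin \cite{NazarovSodin}, developed for smooth fields. Lemma~\ref{lem:stab2} is an elementary case of the stability of persistence diagrams \cite{CEH}. For deterministic functions with $s$ derivatives, bounds of the form $N_\delta\le C\delta^{-m/s}$ are known \cite{Buhovsky}. Taking formally $s=3/2$ gives twice the exponent of Theorem~\ref{thm:wells}.

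\section{Proof of the main results}\label{sec:proofs}

Section~\ref{sec:proof1} reduces Theorem~\ref{thm:main} to two propositions, which are proved in Sections~\ref{sec:bounds} and~\ref{sec:local}. They are stated so as to serve for Theorem~\ref{thm:wells} as well. Passing to subsequences, we assume that $n_\ell/n\to\alpha_\ell$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

We call the functions $h^\ell_j$ \emph{units}, and regard $F$ as a unit of layer $L+1$. Let $\cG_\ell$ be generated by the weights of the first $\ell$ layers, and put $\cG=\cG_L$. Given $\cG_{\ell-1}$, the units of layer $\ell$ are i.i.d.\ centred Gaussian fields.

Let $J^\ell(z)$ be the Jacobian of $\phi^\ell$ and $Dh(z)$ the Euclidean gradient of a unit, both defined everywhere by the chain rule with $\sigma'=\one_{(0,\infty)}$. Then $\phi^\ell(z)=J^\ell(z)z$ and $h(z)=Dh(z)\cdot z$. The field $Dh$ is homogeneous of degree zero, and its integral along any segment is the increment of $h$. For $x\in\Sp$, $\nabla h(x)$ is the projection of $Dh(x)$ on $x^\perp$. We extend $Z$ to $\R^d$ by positive homogeneity.

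\paragraph{Windows.}
Fix $x\in\Sp$ and $1/n\le r\le1$. Identify $x^\perp$ with $\R^m$, and let $B$ be its closed unit ball. The interior of the \emph{window} $x+rB$ projects radially onto the open cap $C(x,r)$ of angular radius $\arctan r$, whose area is $|C_r|\sim|B|r^m$ as $r\to0$. For a unit $h$ set
\begin{gather*}
T(h)=\sup_{y\in B}|Dh(x+ry)|,\qquad
\omega(h)=r^{-1/2}\sup_{y\in B}|Dh(x+ry)-Dh(x)|,\\
\Psi_x[h](y)=r^{-3/2}\big(h(x+ry)-Dh(x)\cdot(x+ry)\big),\qquad y\in B.
\end{gather*}
Thus $\Psi_x[h](0)=0$ and $\Lip\Psi_x[h]\le\omega(h)$. We say that $h$ is \emph{crossing} at $x$ if $|h(x)|\le rT(h)$. All other units have a constant nonzero sign on the window. Let $K_x$ be the number of crossing hidden units.

The rescaled landscape is
\[
Y_x(y)=r^{-3/2}\Big(F\Big(\frac{x+ry}{|x+ry|}\Big)-F(x)\Big)=a_x\cdot y+\Theta_x[F](y),
\qquad a_x=\frac{\nabla F(x)}{\sqrt r}.
\]
The difference $\Theta_x[F]-\Psi_x[F]$ equals $r^{-3/2}(|x+ry|^{-1}-1)F(x+ry)$, so
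\begin{equation}\label{eq:curvature}
\Lip(\Theta_x[F]-\Psi_x[F])\le2\sqrt r\,T(F).
\end{equation}
We write $\Lambda_x=1+\Lip\Theta_x[F]$.

\paragraph{Two regimes.}
For $t\in\R$ and $w\in\R^m$ let
\[
\rho_{t,w}(y)=\sigma(t+w\cdot y)-\one_{\{t>0\}}(t+w\cdot y)=\sigma\big(\mp(t+w\cdot y)\big),
\]
with the minus sign when $t>0$. This function vanishes on $B$ unless $|t|<|w|$. In each of the following regimes we specify a functional $\Phi$ on $C(B)$ and a limit field $\Psi^*$.

\begin{itemize}
\item[(I)] Here $r=1/n$, and $\Phi$ counts the strict local minima in the interior of $B$. The field is $\Psi^*=\sum_i\gamma_i\rho_{t_i,w_i}$, where $(t_i,w_i,\gamma_i)$ is a Poisson process with intensity
\begin{equation}\label{eq:intensity}
\frac{dt}{\sqrt{2\pi}}\otimes N(0,I_m)\otimes\sum_{\ell=1}^L\alpha_\ell\,N(0,2/\alpha_\ell).
\end{equation}
\item[(II)] Here $r\to0$ and $nr\to\infty$. We allow $n=\infty$, which means that $F=Z$ and $\cG$ is trivial. For a fixed $\tau>0$, the functional $\Phi=\Phi_\tau$ counts the $\tau$-wells that do not meet $\partial B$. The field is $\Psi^*=\sqrt L\,\Psi^\circ$, where $\Psi^\circ$ is centred Gaussian with covariance
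\[
k(y,\tilde y)=\frac2{\sqrt{2\pi}}\int_\R\E\big[\rho_{t,w}(y)\rho_{t,w}(\tilde y)\big]dt,\qquad w\sim N(0,I_m).
\]
\end{itemize}
In both regimes we put
\[
\xi(x)=r^{-m/2}\Phi(Y_x),\qquad I=\int_{\R^m}\E\,\Phi(a\cdot y+\Psi^*)\,da.
\]
In regime (II), constants may depend on $\tau$. We shall see in Section~\ref{sec:local} that $I=I_L(\tau)$ is finite and nonincreasing in $\tau$, and \emph{we always take $\tau$ to be a continuity point of $I_L$}.

Let $\Sigma=\Sigma(x,x')$ be the covariance matrix of $(\nabla Z(x),\nabla Z(x'))$, and set
\[
p_{\eps,\eps'}(x,x')=(2\pi)^{-m}\det\big(\Sigma+\diag(\eps I_m,\eps'I_m)\big)^{-1/2}.
\]

\begin{proposition}\label{prop:bounds}
We have $(F,DF)\to(Z,DZ)$ in law for the uniform norm on $\Sp$, and $\det\Sigma\ge c\theta^m$. In both regimes,
\[
\E\xi(x)\le C,\qquad \E\,\xi(x)\xi(x')\le C\theta^{-m/2}.
\]
\end{proposition}

\begin{proposition}\label{prop:local}
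In both regimes, for fixed $x'\ne\pm x$ and $\eps>0$,
\[
\E\,\xi(x)\xi(x')\to I^2p_{0,0}(x,x'),\qquad
\E\,\xi(x)\varphi_\eps(\nabla F(x'))\to I\,p_{0,\eps}(x,x').
\]
In regime (I), $I=|B|\big(\sum_\ell\sqrt{\alpha_\ell}/(\sqrt2\pi)\big)^m$.
\end{proposition}

We now deduce the theorem. We have $p_{\eps,\eps'}\le p_{0,0}\le C\theta^{-m/2}$, which is integrable on $\Sp\times\Sp$. Write $\cL^f_\eps(g)=\int g\,\varphi_\eps(\nabla f)\,dx$. Then
\[
\E\,\cL^Z_\eps(g)\cL^Z_{\eps'}(g)=\iint g(x)g(x')\,p_{\eps,\eps'}(x,x')\,dx\,dx'
\]
converges as $\eps,\eps'\to0$, so the limit \eqref{eq:loctime} exists. Along a subsequence it holds almost surely for a countable dense set of $g$ containing $1$, and so it defines a random measure.

By the two propositions and dominated convergence,
\[
\E\Big(\int g\,\xi\,dx-I\cL^F_\eps(g)\Big)^2\longrightarrow
I^2\iint g(x)g(x')\,(p_{0,0}-2p_{0,\eps}+p_{\eps,\eps})\,dx\,dx'.
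\]
Consequently, in both regimes,
\begin{equation}\label{eq:key}
\lim_{\eps\to0}\ \limsup\ \Big\|\int g\,\xi\,dx-I\cL^F_\eps(g)\Big\|_2=0.
\end{equation}
In regime (I), Fubini's theorem and the uniform continuity of $g$ give
\[
\int g\,\xi\,dx=r^{-m/2}\int\Big(\int_{C(x',r)}g\,dx\Big)\mu_F(dx')
=|B|\,n^{-m/2}\big(\mu_F(g)+o(1)\mu_F(\Sp)\big),
\]
where the $o(1)$ is bounded deterministically. Taking $g=1$ shows that $n^{-m/2}\mu_F(\Sp)$ is bounded in $L^2$. Hence \eqref{eq:key} says that $\lambda_n^{-m}\mu_F(g)-\cL_\eps^F(g)\to0$ in $L^2$ as $n\to\infty$ and then $\eps\to0$. For fixed $\eps$, the pair $(F,\cL^F_\eps)$ converges in law to $(Z,\cL^Z_\eps)$, and the total masses are bounded. Together with \eqref{eq:loctime}, this proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary \ref{cor:coupling}]
(i) Let $M_n=\lambda_n^{-m}\mu_F(\Sp)$. The hypothesis and Theorem~\ref{thm:main} give $(Z,M_n)\to(Z,\cL(\Sp))$ in law in $L^2(\Sp)\times\R$. Since $\cL(\Sp)$ is a Borel function of $Z$, for any $\eps>0$ there is a continuous $G$ on $L^2(\Sp)$ with $\E[|\cL(\Sp)-G(Z)|\wedge1]<\eps$. Then $\E[|M_n-G(Z)|\wedge1]<\eps$ for large $n$. So $M_n\to\cL(\Sp)$ in probability, and in $L^2$ because the second moments converge.

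(ii) The map $(f,\nu)\mapsto\int g(f)\,d\nu$ is continuous, and the masses are bounded in $L^2$. Its means along $(F,\lambda_n^{-m}\mu_F)$ and along $(Z,\cL_\eps^Z)$ therefore have the same limit. The latter are computed using the independence of $Z(x)$ and $\nabla Z(x)$.
\end{proof}

\subsection{Bounding the two-point function}\label{sec:bounds}

We prove Proposition~\ref{prop:bounds} from three lemmas, which are given after it. Let $\Sigma_n(x)$ and $\Sigma_n=\Sigma_n(x,x')$ be the covariance matrices, given $\cG$, of $\nabla F(x)$ and of $X=(\nabla F(x),\nabla F(x'))$.

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
With $h_j=h_j^\ell$ we have
\[
J^{\ell}(x)^\top J^{\ell}(x')=\frac2{n_\ell}\sum_j\one_{\{h_j(x)>0,\,h_j(x')>0\}}Dh_j(x)Dh_j(x')^\top.
\]
By induction on $\ell$ and the conditional law of large numbers, these matrices converge in probability to deterministic limits. The limit is $I_d$ for $x=x'$, and $\phi^\ell(x)\cdot\phi^\ell(x')\to\kappa_\ell(\langle x,x'\rangle)$. The indicators cause no discontinuity, since $h_j(x)$ has limiting variance one. So the finite-dimensional laws of $DF$ have Gaussian limits.

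By Lemma~\ref{lem:osc}, the largest oscillation of $DF$ over a cover of $\Sp$ by $Cr^{-m}$ caps $C(x,r)$ has $L^p$ norm at most $Cr^{1/2-m/p}$. Thus $DF$ is asymptotically equicontinuous, and converges in law for the uniform norm to a continuous Gaussian field. Integration along segments identifies this field with $DZ$. In particular $\Sigma_n\to\Sigma$ in probability, and Lemma~\ref{lem:det} gives $\det\Sigma\ge c\theta^m$. The moment bounds on $T$ and $\omega$ also pass to $Z$, so Lemma~\ref{lem:small} holds for $n=\infty$ with the same proof.

Next we claim that, for every value of the output weights,
\begin{equation}\label{eq:Phibound}
\Phi(Y_x)\le H_x\,\Lambda_x^m\,\one_{\{|a_x|\le\Lambda_x\}},
\end{equation}
where $H_x=C(1+K_x)^{mL}$ in regime (I) and $H_x=(2/\tau)^m$ in regime (II). If $|a_x|>\Lambda_x$, then $Y_x$ is strictly increasing in the direction $a_x$, and it has no interior local minimum.

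In regime (I), partition the interior of $B$ according to the signs, in $\{-,0,+\}$, of the hidden units. On each cell defined by the earlier layers, the units of the next layer are affine, and they cut it into at most $C(1+K_x)^m$ cells. So there are at most $H_x$ cells, each convex and relatively open, and on each of them $F$ agrees with a linear form. Suppose that a cell contains two local minima. On an open arc of great circle through them, $F$ is a sinusoid with two minima less than $\pi$ apart. It therefore vanishes on the arc, and the minima are not strict. This gives \eqref{eq:Phibound}.

In regime (II), note that distinct $\tau$-wells are disjoint. Indeed, if wells $D,D'$ with levels $t\le t'$ meet, then $D\subset D'$, so $t-\tau\ge t'-\tau$ and $D=D'$. When $|a_x|\le\Lambda_x$, the function $Y_x$ is $2\Lambda_x$-Lipschitz, so each counted well contains a ball of radius $\tau/(2\Lambda_x)$. Comparing volumes gives \eqref{eq:Phibound}.

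The variable $H_x$ is $\cG$-measurable and has bounded moments by Lemma~\ref{lem:osc}. The bounds on $\xi$ now follow from \eqref{eq:Phibound} and Lemma~\ref{lem:small}.
\end{proof}

When it is defined, the ratio $|\phi^{\ell}(x)|^2/|\phi^{\ell-1}(x)|^2$ is an average of $n_\ell$ independent copies of $2\sigma(g)^2$, with $g\sim N(0,1)$. Hence, for every $p$,
\begin{equation}\label{eq:alive}
\Pp\big(\min_{\ell\le L}|\phi^\ell(x)|<\tfrac12\big)\le Cn^{-p}.
\end{equation}

\begin{lemma}\label{lem:osc}
For $1/n\le r\le1$, every $p\geq1$ and every unit $h$, we have $\|T(h)\|_p+\|\omega(h)\|_p\le C$. For $q\geq0$, the sum $S_q=\sum(1+T(h_j))^q$ over the crossing units of a hidden layer satisfies $\|S_q\|_p\le Cnr$.
\end{lemma}

\begin{proof}
The inequality $\|J^\ell(x)\|_{\rm HS}^2\le\frac2{n_\ell}\sum_j|Dh^\ell_j(x)|^2$ shows inductively that $Dh(x)$ has bounded moments. Since $T(h)\le|Dh(x)|+\omega(h)$, the bound on $T$ follows from that on $\omega$. In the first layer $\omega=0$. Suppose that the bound holds for the units $h_j$ of layer $\ell$.

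On the event $|\phi^{\ell-1}(x)|\ge\frac12$, Lemma~\ref{lem:royen} gives, for every $q$,
\[
\E\big[(1+T(h_j))^q\one_{\{h_j\text{ crossing}\}}\,\big|\,\cG_{\ell-1}\big]
\le Cr\,\E\big[(1+T(h_j))^{q+1}\,\big|\,\cG_{\ell-1}\big].
\]
Rosenthal's inequality, applied conditionally, then bounds $S_q$ on this event by $Cnr$ in $L^p$, because $nr\ge1$. The complementary event contributes $O(1)$ by \eqref{eq:alive}.

Let $h$ be a unit of layer $\ell+1$, with weights $g=(g_j)$. For $z$ in the window,
\begin{align*}
Dh(z)-Dh(x)={}&\sqrt{\tfrac2{n_\ell}}\sum_jg_j\one_{\{h_j(x)>0\}}\big(Dh_j(z)-Dh_j(x)\big)\\
&+\sqrt{\tfrac2{n_\ell}}\sum_jg_j\big(\one_{\{h_j(z)>0\}}-\one_{\{h_j(x)>0\}}\big)Dh_j(z).
\end{align*}
Consider the supremum over $z$ of the norm of the first term. By Jensen's inequality in $g$, removing the indicators can only increase its $L^p$ norm. Without the indicators the term has, given $g$ and $\cG_{\ell-1}$, the law of the field $\sqrt{2/n_\ell}\,|g|\,(Dh_1(z)-Dh_1(x))$. So this supremum is at most $C\sqrt r$ in $L^p$.

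Only crossing units contribute to the second term. For fixed $z$ it is conditionally Gaussian with total variance at most $2S_2/n$, so its $L^p$ norm is at most $C\sqrt r$. For $r=1/n$, its supremum is at most $\sqrt{2/n}\sum_{\rm crossing}|g_j|T(h_j)$, which is $O(n^{-1/2})$ in $L^p$.

Thus $\|Dh(x)-Dh(x')\|_p\le C(\theta\vee n^{-1})^{1/2}$ for all $x,x'$, and the oscillation of $Dh$ on any window of size $1/n$ is $O(n^{-1/2})$ in $L^p$. We chain through nets of the window of mesh $2^{-k}r$, with $C2^{km}$ points each, and stop at mesh of order $1/n$. This gives $\|\omega(h)\|_p\le C\sum_{k\geq0}2^{km/p-k/2}$, which is finite for $p>2m$. Smaller values of $p$ follow.
\end{proof}

\begin{lemma}\label{lem:det}
There is $c>0$ such that, for all $p$ and $\theta\ge1/n$,
\[
\Pp(\det\Sigma_n(x)<c)\le Cn^{-p},\qquad
\Pp(\det\Sigma_n(x,x')<c\theta^m)\le C(n\theta)^{-p}.
\]
\end{lemma}

\begin{proof}
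Let $\Sigma^\ell$ be the matrix of the quadratic form $|J^\ell(x)v+J^\ell(x')v'|^2$, with $v\perp x$ and $v'\perp x'$. Then $\Sigma^L=\Sigma_n$. Let $P,P'$ be the projections on $x^\perp,x'^\perp$, and view the $W_j=W_j^1$ as column vectors.

The upper left block of $\Sigma^1$ is $\frac2{n_1}\sum_j\one_{\{W_j\cdot x>0\}}PW_j(PW_j)^\top$, with mean $I_m$. Its Schur complement is obtained by minimizing the form over $v$. Keeping only the terms that do not involve $v$, we see that it dominates
\[
\frac2{n_1}\sum_j\one_{\{W_j\cdot x\le0<W_j\cdot x'\}}P'W_j(P'W_j)^\top.
\]
The event in the indicator is a wedge of angle $\theta$. By polar coordinates in the plane of $x$ and $x'$, the mean of this matrix has one eigenvalue $\frac2\pi\int_0^\theta\cos^2s\,ds\ge c\theta$, and its other eigenvalues equal $\theta/\pi$. So \eqref{eq:matrix} in the Appendix proves both claims for $\Sigma^1$.

For $\ell\ge1$ and $b=J^\ell(x)v+J^\ell(x')v'$, we have
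\[
|J^{\ell+1}(x)v+J^{\ell+1}(x')v'|^2\ge\frac2{n_{\ell+1}}\sum_j\one_{\{h^{\ell+1}_j(x)>0,\,h^{\ell+1}_j(x')>0\}}(W^{\ell+1}_jb)^2.
\]
The vectors $\phi^\ell(x)$ and $\phi^\ell(x')$ have nonnegative entries. If both are nonzero, each event in the sum has conditional probability at least $\frac14$, and so each summand has conditional mean at least $c|b|^2$. The vector $b$ ranges over a $\cG_\ell$-measurable space of dimension at most $2m$. By \eqref{eq:matrix} and \eqref{eq:alive}, $\Sigma^{\ell+1}\succeq c\Sigma^\ell$ outside an event of probability $Cn^{-p}$. Iteration finishes the proof.
\end{proof}

\begin{lemma}\label{lem:small}
Let $1/n\le r\le1$, $p\ge0$ and $\bar\Lambda=\Lambda_x+\Lambda_{x'}-1$. For every $\cG$-measurable $H\ge0$,
\begin{align*}
\E\big[H\bar\Lambda^p\one_{\{|a_x|\le2\bar\Lambda\}}\big]&\le C\|H\|_2\,r^{m/2},\\
\E\big[H\bar\Lambda^p\one_{\{|a_x|,|a_{x'}|\le2\bar\Lambda\}}\big]&\le C\|H\|_4\,r^m\theta^{-m/2}.
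\end{align*}
\end{lemma}

\begin{proof}
Given $\cG$, the variable $\bar\Lambda-1$ is a seminorm of the Gaussian field $F$. Its moments are bounded, by Lemma~\ref{lem:osc} and \eqref{eq:curvature}. On the event $\det\Sigma_n(x)\ge c$, apply Lemma~\ref{lem:royen} conditionally to the vector $\nabla F(x)$, and then use Cauchy--Schwarz. On the complement use H\"older's inequality and Lemma~\ref{lem:det}. This proves the first bound, and the second follows when $\theta\le r$.

For $\theta>r$, argue in the same way with the vector $X$ on the event $E=\{\det\Sigma_n\ge c\theta^m\}$. On $E^c$ apply the first bound to $H\one_{E^c}$, and note that
\[
\|H\one_{E^c}\|_2\le C\|H\|_4(n\theta)^{-m/2}\le C\|H\|_4(r/\theta)^{m/2}.\qedhere
\]
\end{proof}

\subsection{The limit of the two-point function}\label{sec:local}

Fix $x'\neq\pm x$. The event $E_n=\{\frac12\Sigma\preceq\Sigma_n\preceq2\Sigma\}$ belongs to $\cG$, and its probability tends to one. On $E_n$, let $q_n$ be the density of $X$ given $\cG$, and put
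\[
F^u=F+\Cov(F,X\mid\cG)\,\Sigma_n^{-1}(u-X),\qquad u\in\R^{2m}.
\]
Off $E_n$ put $F^u=F$. On $E_n$, the field $F^u$ has the law of $F$ given $\cG$ and $X=u$. For finite $n$ it is a network with the same hidden layers as $F$. Any seminorm $\mathcal N$ satisfies $\mathcal N(\E[FX_i|\cG])\le\E[\mathcal N(F)|X_i|\mid\cG]$. Hence $T(F^u)$ and $\omega(F^u)$ have bounded moments when $u$ is bounded.

\begin{proof}[Proof of Proposition \ref{prop:local}]
By \eqref{eq:Phibound} and Lemma~\ref{lem:small}, the event $E_n^c$ contributes $o(1)$ to $\E\xi(x)\xi(x')$. The event $|a_x|\vee|a_{x'}|>M$ contributes $O(1/M)$, because there the product vanishes unless $\bar\Lambda/M\geq1$. With $u=\sqrt r(a,a')$, what remains equals
\[
\iint_{|a|,|a'|\le M}\E\Big[\one_{E_n}q_n(u)\,\Phi\big(a\cdot y+\Theta_x[F^u]\big)\,\Phi\big(a'\cdot y+\Theta_{x'}[F^u]\big)\Big]da\,da'.
\]
The factor $\one_{E_n}q_n(u)$ is bounded and tends to $p_{0,0}(x,x')$ in probability. The two counts have bounded moments on $E_n$, by \eqref{eq:Phibound} applied to $F^u$. We use Lemma~\ref{lem:tangent} below and dominated convergence, and then let $M\to\infty$. This gives the first limit. The second is obtained in the same way, with $u=(\sqrt r\,a,v)$ and with $\varphi_\eps(v)\,dv$ in place of the second count.

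In regime (I), formula \eqref{eq:vertices} below and the Mecke formula give
\[
I=\frac1{m!}\int\one_{\{\text{the $m$ hyperplanes meet in }B\}}\,|\det(w_1,\dots,w_m)|\prod_{i=1}^m\sigma(\gamma_i),
\]
where the integral is against $m$ copies of \eqref{eq:intensity}. The Lebesgue integral of the indicator over $t_1,\dots,t_m$ is $|B|\,|\det(w_1,\dots,w_m)|$. Since $\E\det(w_1,\dots,w_m)^2=m!$, we get
\[
I=|B|\Big(\frac1{\sqrt{2\pi}}\sum_\ell\alpha_\ell\,\frac{\sqrt{2/\alpha_\ell}}{\sqrt{2\pi}}\Big)^m,
\]
which is the stated value.
\end{proof}

It remains to prove Lemma~\ref{lem:tangent}. We first need continuity properties of the two functionals.

\begin{lemma}\label{lem:stab1}
Let $\eta_i(y)=t_i+w_i\cdot y$ be finitely many affine functions. Assume that any $m$ or fewer of the $w_i$ are linearly independent, that no $m+1$ of the hyperplanes $\{\eta_i=0\}$ meet, and that no $m$ of them meet on $\partial B$. Let $\gamma_i\in\R$, let $\psi_a=a\cdot y+\sum_i\gamma_i\sigma(\eta_i)$, and let $\Phi$ be as in regime (I). For almost every $a$ there is $\eps>0$ such that
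\[
\Phi\Big(a\cdot y+\sum_i\gamma_i\sigma(\tilde\eta_i)+e\Big)=\Phi(\psi_a)
\]
whenever $\Lip e$, $\sup|\tilde\eta_i-\eta_i|$ and $\Lip(\tilde\eta_i-\eta_i)$ are all less than $\eps$. Moreover
\begin{equation}\label{eq:vertices}
\int\Phi(\psi_a)\,da=\sum_{\cI}|\det(w_i)_{i\in\cI}|\prod_{i\in\cI}\sigma(\gamma_i),
\end{equation}
where $\cI$ runs over the sets of $m$ hyperplanes that meet in $B$.
\end{lemma}

\begin{proof}
For almost every $a$, none of the finitely many vectors $a+\sum_{i\in S}\gamma_iw_i$, with $S$ a set of indices, lies in the span of fewer than $m$ of the $w_i$. Fix such an $a$. By compactness it suffices to work near a point $y_0\in B$. Let $\cI$ be the set of hyperplanes through $y_0$. Near $y_0$, the perturbed function equals $b\cdot y+\sum_{i\in\cI}\gamma_i\sigma(\tilde\eta_i)$ plus a function with Lipschitz constant $O(\eps)$, where $b$ is one of the above vectors.

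If $|\cI|<m$, there is a direction $v$ orthogonal to the $w_i$, $i\in\cI$, with $b\cdot v>0$. For small $\eps$ the function is strictly increasing along $v$, so it has no interior local minimum near $y_0$.

If $|\cI|=m$, then $y_0$ is interior. The map $s=(\tilde\eta_i)_{i\in\cI}$ is a small Lipschitz perturbation of an invertible affine map. It is therefore a bi-Lipschitz chart near $y_0$, and its range contains $0$. Write $b=\sum_{i\in\cI}b_iw_i$. In this chart the function is $\sum_{i\in\cI}(b_is_i+\gamma_i\sigma(s_i))$ plus a function with Lipschitz constant $O(\eps)$. By the choice of $a$, all the slopes $b_i$ and $b_i+\gamma_i$ are nonzero. So a local minimum can occur only at $s=0$. There is one, and it is strict, exactly when $b_i<0<b_i+\gamma_i$ for all $i\in\cI$.

This condition does not depend on the perturbation. The vectors $a$ that satisfy it form a parallelepiped, possibly empty, whose volume is the summand in \eqref{eq:vertices}.
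\end{proof}

\begin{lemma}\label{lem:stab2}
If $\psi,\tilde\psi\in C(B)$ and $\sup|\psi-\tilde\psi|<\eps$, then $\Phi_{\tau+2\eps}(\psi)\le\Phi_\tau(\tilde\psi)$.
\end{lemma}

\begin{proof}
Let $D$ be a $(\tau+2\eps)$-well of $\psi$ with level $t$, and let $y$ minimize $\tilde\psi$ on $\overline D$. Then $\tilde\psi(y)<t-\tau-\eps$. The component of $\{\tilde\psi<\tilde\psi(y)+\tau\}$ containing $y$ thus lies in $\{\psi<t\}$, and hence in $D$. It is a $\tau$-well of $\tilde\psi$. Since the wells $D$ are disjoint, the claim follows.
\end{proof}

In particular $\Phi_\tau$ is nonincreasing in $\tau$, and it is continuous at $\psi$ whenever $\tau$ is a continuity point of $\tau'\mapsto\Phi_{\tau'}(\psi)$.

\begin{lemma}\label{lem:tangent}
In both regimes, for almost every $(a,a')$ and every bounded sequence of vectors $u$, the pair
\[
\Big(\Phi\big(a\cdot y+\Theta_x[F^u]\big),\ \Phi\big(a'\cdot y+\Theta_{x'}[F^u]\big)\Big)
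\]
converges in law to a pair of independent variables distributed as $\Phi(a\cdot y+\Psi^*)$ and $\Phi(a'\cdot y+\Psi^*)$.
\end{lemma}

\begin{proof}
For a hidden unit $h_i$ put $t_i=h_i(x)/r$, $w_i=\nabla h_i(x)$ and
\begin{equation}\label{eq:eta}
\tilde\eta_i(y)=r^{-1}h_i(x+ry)=t_i+w_i\cdot y+\sqrt r\,\Psi_x[h_i](y).
\end{equation}
The function $\tilde\rho_i=\sigma(\tilde\eta_i)-\one_{\{t_i>0\}}\tilde\eta_i=\sigma(\mp\tilde\eta_i)$ vanishes unless $h_i$ is crossing, and $|\tilde\rho_i|\le T(h_i)$. The same definitions are made at $x'$. Recall two facts from the proof of Proposition~\ref{prop:bounds}. For a unit of layer $\ell$, given $\cG_{\ell-1}$, the covariance of $(rt_i,w_i)$ tends to $I_d$, and the correlation of $h_i(x)$ and $h_i(x')$ tends to $\kappa_{\ell-1}(\langle x,x'\rangle)\in(-1,1)$. Both limits are in probability.

\medskip\noindent\emph{Regime (I): the hyperplanes.}
Given $\cG_{\ell-1}$, the points $(t_i,w_i)$ of layer $\ell$ are i.i.d., and their intensity converges on compact sets to $\alpha_\ell(2\pi)^{-1/2}dt\otimes N(0,I_m)$. The conditional probability that a given unit has bounded $t_i$ at both $x$ and $x'$ is $O_\Pp(n^{-2})$. So the point processes at $x$ and $x'$ converge, conditionally on $\cG_{\ell-1}$, to independent Poisson processes. Their limit law is deterministic, and hence different layers are asymptotically independent.

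By Lemma~\ref{lem:osc}, the number of crossing units and their values $T(h_i)$ are tight, and $\sqrt r\max_i\omega(h_i)\to0$ in probability, the maximum being over all hidden units. So the points of the crossing units converge to the Poisson points with $|t|\le|w|$, and the last term of \eqref{eq:eta} tends to zero in Lipschitz norm. With probability tending to one, no unit is crossing at both $x$ and $x'$.

\medskip\noindent\emph{Regime (I): the marks.}
Let $i$ be a unit of layer $\ell(i)$ that is crossing at $x$. Let $v_i^{\ell(i)}$ be the corresponding coordinate vector of $\R^{n_{\ell(i)}}$, and propagate it by
\begin{equation}\label{eq:propagate}
(v_i^{\ell+1})_j=\sqrt{\tfrac2{n_{\ell+1}}}\,\one_{\{h_j^{\ell+1}(x)>0\}}\,W_j^{\ell+1}v_i^\ell.
\end{equation}
The columns of $J^\ell(x)$ obey the same recursion. By induction on $\ell$,
\[
\phi^\ell(x+ry)=J^\ell(x)(x+ry)+r\sum_{\ell(i)\le\ell}\sqrt{2/n_{\ell(i)}}\ \tilde\rho_i(y)\,v_i^\ell.
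\]
Since $r=1/n$, we obtain the exact identity
\begin{equation}\label{eq:exact}
\Psi_x[F]=\sum_i\gamma_i\tilde\rho_i,\qquad\gamma_i=\sqrt{2n/n_{\ell(i)}}\ Vv_i^L.
\end{equation}

Consider together the vectors $v_i^\ell$ built at $x$ and at $x'$. We claim that they are orthonormal up to $o_\Pp(1)$, and orthogonal up to $o_\Pp(1)$ to the columns of $J^\ell(x)$ and $J^\ell(x')$. There is nothing to prove for $\ell=0$. Assume the claim for $\ell$. Let $v$ be one of the $v_i^\ell$, and let $\tilde v$ be one of these vectors or a column of a Jacobian. Let $x_1,x_2\in\{x,x'\}$ be their base points. After the step \eqref{eq:propagate}, their inner product is an average with conditional variance $O_\Pp(1/n)$ and conditional mean
\[
2\,\E\big[\one_{\{W\phi^\ell(x_1)>0,\ W\phi^\ell(x_2)>0\}}(Wv)(W\tilde v)\,\big|\,\cG_\ell\big],
\]
where $W$ is a standard Gaussian row. By the induction hypothesis, $Wv$ is asymptotically standard normal and independent of $W\phi^\ell(x_1)$, $W\phi^\ell(x_2)$ and, if $\tilde v\ne v$, of $W\tilde v$. The mean therefore tends to $1$ if $\tilde v=v$, and to $0$ otherwise. The vectors born in layer $\ell+1$ are, with probability tending to one, distinct coordinate vectors. Their inner products with the propagated vectors and columns are coordinates of the latter, all of which are $O_\Pp(\sqrt{\log n/n})$. This proves the claim.

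Given $\cG$, the variables $Vv_i^L$ are thus asymptotically independent standard normals, and their covariances with $X$ tend to zero. In particular, replacing $F$ by $F^u$ changes each $\gamma_i$ by $o_\Pp(1)$. The marked points $(t_i,w_i,\gamma_i)$ of $F^u$ at $x$ and at $x'$ therefore converge to independent Poisson processes with intensity \eqref{eq:intensity}, restricted to $|t|\le|w|$. Their hyperplanes almost surely satisfy the hypotheses of Lemma~\ref{lem:stab1}. We apply that lemma to \eqref{eq:exact}, placing in $e$ both the term \eqref{eq:curvature} and the errors in the $\gamma_i$. Skorokhod's representation and Fubini's theorem give the result.

\medskip\noindent\emph{Regime (II).}
Let $n$ be finite and let $h$ be a unit of layer $\ell+1$. We claim that, given $\cG_\ell$, the covariance of $\Psi_x[h]$ tends in probability to $\ell k$, and that its covariances with $\Psi_{x'}[h]$, $Dh(x)$ and $Dh(x')$ tend to zero. The same is claimed with $x$ and $x'$ exchanged. For $\ell=0$ we have $\Psi_x[h]=0$. For $\ell\ge1$, if $h$ has weights $g_j$ and the $h_j$ are the units of layer $\ell$, then
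\[
\Psi_x[h]=\sqrt{\tfrac2{n_\ell}}\sum_jg_j(P_j+Q_j),\qquad
P_j=\one_{\{t_j>0\}}\Psi_x[h_j],\quad Q_j=r^{-1/2}\tilde\rho_j.
\]
Each covariance in question is $2/n_\ell$ times a sum over $j$ of products of two factors. There are four kinds of product.

\begin{itemize}
\item Products without a factor $Q_j$ have bounded moments, so their average is close to its conditional mean. By the induction hypothesis, $\Psi_x[h_j]$ is asymptotically independent of $\Psi_{x'}[h_j]$, $Dh_j(x)$ and $Dh_j(x')$. These products contribute $(\ell-1)k$ to the first covariance and zero to the others.
\item A unit is crossing with probability at most $Cr$, by Lemma~\ref{lem:osc}. By H\"older's inequality, a product with exactly one factor $Q_j$ has $L^1$ norm at most $Cr^{-1/2}r^{3/4}\to0$.
\item The product of $Q_j$ at $x$ and $Q_j$ at $x'$ is nonnegative. Its conditional mean is $O_\Pp(r^{-1}r^2)$, by Lemma~\ref{lem:royen} applied to $(h_j(x),h_j(x'))$.
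\item By \eqref{eq:eta}, $|Q_j-r^{-1/2}\rho_{t_j,w_j}|\le\omega(h_j)\one_{\{h_j\text{ crossing}\}}$. Up to $O(r^{1/4})$ in $L^1$, the products $Q_j(y)Q_j(\tilde y)$ therefore contribute
\[
\frac2{n_\ell r}\sum_j\rho_{t_j,w_j}(y)\rho_{t_j,w_j}(\tilde y).
\]
This has conditional mean $k(y,\tilde y)+o_\Pp(1)$ and conditional variance $O_\Pp(1/(nr))$.
\end{itemize}
The claim follows. For fixed $r$, the conditional covariances for $F$ converge to those for $Z$ as $n\to\infty$. A diagonal argument therefore gives the same limits when $n=\infty$.

The covariances with $X$ vanish in the limit, so $\Psi_x[F^u]-\Psi_x[F]\to0$ pointwise in probability, and likewise at $x'$. The Lipschitz constants have bounded moments, which gives tightness. With \eqref{eq:curvature}, we conclude that $(\Theta_x[F^u],\Theta_{x'}[F^u])$ converges in law in $C(B)^2$ to two independent copies of $\Psi^*$.

It follows that $\Lip\Psi^*$ has finite moments, and the proof of \eqref{eq:Phibound} shows that $I_L(\tau)<\infty$ for every $\tau>0$. If $I_L$ is continuous at $\tau$, then for almost every $a$ the monotone function $\tau'\mapsto\Phi_{\tau'}(a\cdot y+\Psi^*)$ is almost surely continuous at $\tau$. Lemma~\ref{lem:stab2} and the continuous mapping theorem finish the proof.
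\end{proof}

\subsection{Proof of Theorem \ref{thm:positive}}

Use frames that are parallel along the geodesic from $x$ to $x'$, with first vector tangent to it. The cross-covariance of the gradients of an isotropic field is then diagonal. For $Z$ it is $\diag(R_1,R_2,\dots,R_2)$, so $\det\Sigma=(1-R_1^2)(1-R_2^2)^{m-1}$. The moment formulas follow from \eqref{eq:loctime}. The variance is positive because $\det\Sigma\le1$, with strict inequality for small $\theta$.

We turn to positivity. Let $Z=\sum_qZ_q$ be the decomposition into independent spherical harmonic components. Put
\[
U_0=Z_0+Z_1,\qquad U_j=\sum_{2^{j-1}<q\le2^j}Z_q\quad(j\geq1),\qquad Z^{\le k}=\sum_{j\le k}U_j,
\]
and $Z^{>k}=Z-Z^{\le k}$. Let $\cF_k$ be generated by $Z^{\le k}$. By \eqref{eq:spectrum} and isotropy, $\E|\nabla^iU_j(x)|^2\le C_i2^{j(2i-3)}$ for every $i$, and $\nabla Z^{>k}(x)$ has covariance $v_kI_m$ with $c2^{-k}\le v_k\le C2^{-k}$.

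\medskip\noindent\emph{Step 1: every point has infinitely many good scales.}
Let
\[
\zeta_j(x)=\sup_{x':\,\theta\le2^{-j}}\big(2^{j/2}|\nabla U_j(x')|+2^{-j/2}|\nabla^2U_j(x')|\big),
\]
and define $\zeta_j^*(x)$ in the same way with the radius doubled. The Sobolev inequality on the rescaled cap gives $\E\zeta_j^*(x)\le C$, and Gaussian concentration then gives $\E e^{\zeta^*_j(x)}\le C$. By independence,
\[
\Pp\Big(\sum_{j\le k}\zeta_j^*(x)>C_0k\Big)\le C^{k+1}e^{-C_0k}.
\]
Take a union bound over a $2^{-k}$-net of $\Sp$. If $C_0$ is large, the Borel--Cantelli lemma shows that, almost surely, $\sup_x\sum_{j\le k}\zeta_j(x)\le C_0k$ for all large $k$. In particular $\sum_j\nabla U_j$ converges uniformly.

Put $b_k(x)=\sum_{j\geq0}2^{-|j-k|/2}\zeta_j(x)$. For all large $N$ and all $x$,
\[
\sum_{k\le N}b_k(x)\le C\sum_{j\le N}\zeta_j(x)+C\sum_{j>N}2^{-(j-N)/2}C_0\,j\le C_1N,
\]
with $C_1$ deterministic. So, almost surely, every $x$ satisfies $b_k(x)\le2C_1$ for infinitely many $k$.

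Apply this at a global minimum $x_*$ of $Z$, where $\nabla Z^{\le k}(x_*)=-\sum_{j>k}\nabla U_j(x_*)$. Within distance $2^{-k}$ of $x_*$ we have
\[
|\nabla Z^{\le k}|\le\sum_{j>k}2^{-j/2}\zeta_j(x_*)+2^{-k}\sum_{j\le k}2^{j/2}\zeta_j(x_*)=2^{-k/2}b_k(x_*).
\]
Let $A_k\in\cF_k$ be the event that $|\nabla Z^{\le k}|\le2C_12^{-k/2}$ on some cap of radius $2^{-k}$. We have shown that, almost surely, $A_k$ occurs infinitely often.

\medskip\noindent\emph{Step 2: a conditional second moment bound.}
Let $R_i^{>k}$ be the diagonal cross-covariances of $\nabla Z^{>k}$. The quantity $1-R_i$ is half the variance of an increment of one coordinate of $\nabla Z$. The field $Z^{\le k}$ contributes at most $C2^k\theta^2$ to it, and $Z^{>k}$ contributes $v_k-R_i^{>k}$. By \eqref{eq:R}, there is a small $\eps_0>0$ such that, for $\theta\le2\eps_02^{-k}$,
\[
c\theta\le v_k-R_i^{>k}\le C\theta,\qquad v_k+R_i^{>k}\ge v_k.
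\]
For such $\theta$, the density of $(\nabla Z^{>k}(x),\nabla Z^{>k}(x'))$ is therefore at most $C(2^{-k}\theta)^{-m/2}$.

On $A_k$, choose a cap $\Delta$ of radius $\eps_02^{-k}$ on which $|\nabla Z^{\le k}|\le2C_12^{-k/2}$. The choice can be made $\cF_k$-measurably from a finite deterministic family. Let $g$ be continuous, with $0\le g\le\one_\Delta$ and $g=1$ on the concentric cap of half the radius. Taking conditional expectations in \eqref{eq:loctime}, we get on $A_k$
\begin{align*}
\E[\cL(g)\mid\cF_k]&=\int g\,\varphi_{v_k}(\nabla Z^{\le k})\,dx\ge c2^{-km/2},\\
\E[\cL(g)^2\mid\cF_k]&\le C\iint_{\Delta\times\Delta}(2^{-k}\theta)^{-m/2}dx\,dx'\le C2^{-km}.
\end{align*}
By Cauchy--Schwarz, $\Pp(\cL(\Sp)>0\mid\cF_k)\ge c$ on $A_k$. By L\'evy's zero--one law, this conditional probability converges almost surely to $\one_{\{\cL(\Sp)>0\}}$. Step 1 forces the limit to be $1$.

\medskip\noindent\emph{Step 3: the critical set.}
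The function $\varphi_\eps(\nabla Z)$ tends to zero locally uniformly off the critical set, so this set carries $\cL$. For $0<s<m/2$, Fatou's lemma gives
\[
\E\iint\theta^{-s}\,d\cL\,d\cL\le C\iint\theta^{-s-m/2}\,dx\,dx'<\infty.
\]
Since $\cL\ne0$, Frostman's criterion shows that the dimension is at least $m/2$. Conversely, $C(x,r)$ contains a critical point only if $|a_x|\le\Lambda_x$, which has probability at most $Cr^{m/2}$ by Lemma~\ref{lem:small}. The critical set can thus be covered by an expected number $Cr^{-m/2}$ of such caps, and its dimension is at most $m/2$. \qed

\subsection{Proof of Theorem \ref{thm:wells}}

We treat $F$ and $Z$ together by allowing $n=\infty$. For a continuity point $\tau$ of $I_L$, put
\[
r=(\delta/\tau)^{2/3},\qquad N_{\delta,\tau}=\frac1{|C_r|}\int_\Sp\Phi_\tau(Y_x)\,dx,\qquad c_L(\tau)=\frac{\tau^{m/3}I_L(\tau)}{|B|}.
\]
We are in regime (II). The integrand counts the $\delta$-wells of $F$ contained in $C(x,r)$, so $N_{\delta,\tau}\le N_\delta(F)$. By \eqref{eq:key},
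\begin{equation}\label{eq:wellkey}
\lim_{\eps\to0}\ \limsup\ \big\|\delta^{m/3}N_{\delta,\tau}-c_L(\tau)\cL^F_\eps(\Sp)\big\|_2=0.
\end{equation}

We have to control the wells that are too long to fit in a window. Fix $\beta\in(0,\frac12)$ and put $r_0=\delta^{2/3}$. For each $\delta$-well $D$, with level $t$, let $D'$ be the component of $\{F<t-\beta\delta\}$ that contains a chosen minimizer of $F$ on $D$. Then $D'\subset D$ is a $(1-\beta)\delta$-well. We claim that
\begin{equation}\label{eq:diam}
\E\sum_D\Big(1+\frac{\diam D'}{r_0}\Big)\le C\beta^{-m}\delta^{-m/3},
\end{equation}
with $C$ independent of $\tau$ and $\beta$.

To prove this we use windows of size $r_0$, in which a height $\delta$ is rescaled to $1$. Let $\nu(x)$ be the number of wells $D$ such that $D'$ meets $C(x,r_0/2)$. If $\nu(x)>0$, then $|a_x|\le2\Lambda_x$. Otherwise, start from a point of $D'$ with $|y|<\frac12$ and move a distance $\frac12$ in the direction $-a_x$. The function $Y_x$ decreases monotonically, so the path stays in $D$, and it decreases by more than $1$, which is impossible in $D$.

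So $Y_x$ is $3\Lambda_x$-Lipschitz when $\nu(x)>0$, and each of the $\nu(x)$ disjoint wells contains a ball of radius $\beta/(3\Lambda_x)$ inside $B$. Hence
\[
\nu(x)\le(3\Lambda_x/\beta)^m\one_{\{|a_x|\le2\Lambda_x\}},
\]
and Lemma~\ref{lem:small} gives $\E\nu(x)\le C\beta^{-m}r_0^{m/2}$. Since $D'$ is connected, the set of $x$ for which it meets $C(x,r_0/2)$ has area at least $cr_0^m(1+\diam D'/r_0)$. Integrating over $x$ proves \eqref{eq:diam}.

For any $r\le 1$, the set of $x$ such that $D'\subset C(x,r)$ has area at least $|C_r|(1-C\diam D'/r)$. Taking $r=((1-\beta)\delta/\tau)^{2/3}$, we obtain
\[
N_\delta(F)\le N_{(1-\beta)\delta,\tau}+C\tau^{2/3}\sum_D\frac{\diam D'}{r_0},
\]
again with $C$ independent of $\tau$ and $\beta$. Let $c^*=\sup_{\tau>0}c_L(\tau)$. By the monotonicity of $I_L$, the supremum may be restricted to continuity points. It is finite by \eqref{eq:wellkey} and \eqref{eq:diam}, since $N_{\delta,\tau}\le N_\delta(F)$. The same two estimates give
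\[
\limsup\,\delta^{m/3}\E N_\delta(F)\le(1-\beta)^{-m/3}c^*\,\E\cL(\Sp)+C\beta^{-m}\tau^{2/3}.
\]
Letting $\tau\to0$ and then $\beta\to0$, we see that the left side is at most $c^*\E\cL(\Sp)$. Since $N_{\delta,\tau}\le N_\delta(F)$, it follows that
\[
\limsup\,\delta^{m/3}\E|N_\delta(F)-N_{\delta,\tau}|\le(c^*-c_L(\tau))\,\E\cL(\Sp),
\]
and the right side can be made arbitrarily small. With \eqref{eq:wellkey} this yields
\[
\lim_{\eps\to0}\ \limsup\ \big\|\delta^{m/3}N_\delta(F)-c^*\cL^F_\eps(\Sp)\big\|_1=0.
\]
The measure $\lambda_n^{-m}\mu_F$ was approximated by the same $\cL^F_\eps$, so all the convergence statements follow, with the constant $c^*$.

It remains to identify $c^*$. Multiplying functions by $\sqrt L$ gives $I_L(\tau)=L^{m/2}I_1(\tau/\sqrt L)$. Hence $c^*=L^{2m/3}c_d$, where
\[
c_d=\sup_{\tau>0}\frac{\tau^{m/3}}{|B|}\int_{\R^m}\E\,\Phi_\tau(a\cdot y+\Psi^\circ)\,da.
\]
The function $\one_{\{|t|\le|w|\}}$ is square integrable for $dt\otimes N(0,I_m)$, so
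\[
\int_\R\E\big[\one_{\{|t|\le|w|\}}\rho_{t,w}(y)\big]dt=\tfrac12\E(w\cdot y)^2=\tfrac12|y|^2
\]
belongs to the Cameron--Martin space of $\Psi^\circ$, and hence to its support in $C(B)$. By Lemma~\ref{lem:stab2}, with positive probability $\Phi_{1/4}(a\cdot y+\Psi^\circ)\ge1$ for all $a$ in a fixed neighbourhood of zero. Thus $c_d>0$. \qed

\appendix
\section{Appendix}

\subsection{Two probabilistic inequalities}

The Gaussian correlation inequality of Royen \cite{Royen} states that $\Pp(A\cap A')\ge\Pp(A)\Pp(A')$ for a centred Gaussian measure and closed symmetric convex sets $A,A'$. It extends from $\R^N$ to separable Banach spaces by approximation. We use it in the following form.

\begin{lemma}\label{lem:royen}
Let $\mathcal N$ be a continuous seminorm of a centred Gaussian element of a separable Banach space. Let $Y\in\R^k$ be a continuous linear function of the same element, with nonsingular covariance $\Gamma$. For $p\ge0$ and $t>0$,
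\[
\E\big[(1+\mathcal N)^p\one_{\{|Y|\le t(1+\mathcal N)\}}\big]\le C_{p,k}\,t^k(\det\Gamma)^{-1/2}\,\E(1+\mathcal N)^{p+k}.
\]
\end{lemma}

\begin{proof}
Taking complements in the correlation inequality, and then a monotone limit, gives $\Pp(\mathcal N\ge s,|Y|\le t')\le\Pp(\mathcal N\ge s)\Pp(|Y|\le t')$. Also $\Pp(|Y|\le t')\le Ct'^k(\det\Gamma)^{-1/2}$. Splitting according to $2^i\le1+\mathcal N<2^{i+1}$, we bound the left side by
\[
Ct^k(\det\Gamma)^{-1/2}\sum_{i\ge0}2^{i(p+k)}\Pp(1+\mathcal N\ge2^i),
\]
and the sum is at most $C\,\E(1+\mathcal N)^{p+k}$.
\end{proof}

Rosenthal's inequality \cite{Rosenthal} states that, for independent centred variables $\chi_j$ and $p\ge2$,
\[
\E\Big|\sum_j\chi_j\Big|^p\le C_p\Big[\Big(\sum_j\E\chi_j^2\Big)^{p/2}+\sum_j\E|\chi_j|^p\Big].
\]
For independent nonnegative variables it holds with $(\sum_j\E\chi_j)^p$ as the first term. Suppose that $X_1,\dots,X_N$ are i.i.d.\ vectors of bounded dimension, that $N\theta\ge1$, that $\E X_1X_1^\top\succeq c\theta\,\mathrm{Id}$, and that $\E|X_1|^q\le C_q\theta$ for all $q\ge2$. Applying Rosenthal's and Markov's inequalities to each matrix entry gives, for all $p$,
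\begin{equation}\label{eq:matrix}
\Pp\Big(\frac1N\sum_jX_jX_j^\top\succeq\frac{c\theta}2\,\mathrm{Id}\Big)\ge1-C(N\theta)^{-p}.
\end{equation}

\subsection{The ReLU kernel}

We have $\kappa(1)=1$, $\kappa'(\cos\theta)=1-\theta/\pi$ and $\kappa''(\cos\theta)=1/(\pi\sin\theta)$. The angles $\theta_\ell=\arccos\kappa_\ell(\cos\theta)$ satisfy $\theta_\ell\sim\theta$ as $\theta\to0$. By the chain rule, $\kappa_L'(\cos\theta)=\prod_{\ell=0}^{L-1}(1-\theta_\ell/\pi)$ and $\kappa_L''(\cos\theta)\sim L/(\pi\theta)$. Hence
\begin{equation}\label{eq:R}
1-R_1(\theta)\sim\frac{2L\theta}\pi,\qquad1-R_2(\theta)\sim\frac{L\theta}\pi\qquad(\theta\to0).
\end{equation}

The eigenvalue of the kernel $\kappa_L$ on spherical harmonics of degree $q$ is $O(q^{-d-2})$, and it is of this exact order for large even $q$. This is proved in \cite{Bach} for one hidden layer and in \cite{BiettiBach} for any depth. The multiplicity is of order $q^{d-2}$, so
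\begin{equation}\label{eq:spectrum}
\E Z_q(x)^2\le Cq^{-4}\quad(q\ge1),\qquad\E Z_q(x)^2\ge cq^{-4}\quad(q\text{ large and even}).
\end{equation}

\end{document}
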